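# On the Advantage over Random for Triplet Reconstruction and Ternary Ordering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial time algorithm with approximation ratio $1/3+\Omega(1/\log^2 n)$ for reconstructing a rooted tree on $n$ leaves from triplets. For forbidden triplets we obtain $2/3+\Omega(1/\log^4 n)$. A random tree achieves $1/3$ and $2/3$ respectively.

We also classify the ordering problems defined by one predicate on three variables. If the predicate is not implied by Non-Betweenness, the ratio of a random ordering can be improved by $1/\operatorname{polylog} n$. For the remaining nontrivial predicates it cannot be improved even by $n^{-1/20}$, assuming that sparse noisy linear equations over a large field are hard on average.

## 1 Introduction

Our main subject is the following pair of problems from phylogenetics and hierarchical clustering.

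**Definition 1.1.** *A rooted binary tree with leaf set $V$ displays the triplet $ab|c$ if the lowest common ancestor of $a$ and $b$ is not an ancestor of $c$. We are given triplets on an $n$-element set $V$, with nonnegative weights adding up to 1. In* TRIPLET CONSISTENCY *the goal is a tree that maximizes the weight of the displayed triplets. In* FORBIDDEN TRIPLETS *the goal is to maximize the weight of those not displayed.*

A tree displays exactly one of the three triplets on any three leaves. So a tree with randomly permuted leaves has expected value $1/3$ for the first problem and $2/3$ for the second.

Aho, Sagiv, Szymanski and Ullman [1] showed in 1981 how to solve satisfiable instances of TRIPLET CONSISTENCY. For general instances, the only improvement over the ratio $1/3$ that we are aware of is an additive $\Theta(1/n)$, due to Byrka, Guillemot and Jansson [6]. Snir and Rao [19] proposed heuristics based on MAX CUT, and Chatziafratis, Mahdian and Ahmadian [9] analyzed cut-based algorithms on random noisy instances. For FORBIDDEN TRIPLETS even satisfiability is NP-complete [5].

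Both problems have close relatives in which the tree is replaced by a line.

**Definition 1.2.** *Let $\Pi$ be a nonempty proper subset of the six orders of $\{1,2,3\}$. An instance of the ordering problem $\Pi$ consists of triples $\tau=(u_1,u_2,u_3)$ of distinct elements of $V$, with weights $w_\tau\ge0$ adding up to 1. A linear arrangement of $V$ satisfies $\tau$ if the order in which it lists $u_1,u_2,u_3$ belongs to $\Pi$. The* profile *of $\Pi$ is $(t_1,t_2,t_3)$, where $t_j\in\{0,1,2\}$ counts the orders in $\Pi$ with $j$ in the middle.*

For example, BETWEENNESS has profile $(0,2,0)$ and NON-BETWEENNESS has profile $(2,2,0)$. A predicate is implied by NON-BETWEENNESS, up to renaming the variables, exactly when two entries of its profile equal 2.

For each of these problems, let $\rho$ be the expected value of a random solution. For ordering problems $\rho=|\Pi|/6$. The *advantage* of a solution is its value minus $\rho$.

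A constant improvement over the ratio $\rho$ is ruled out by the Unique Games Conjecture, a proof of which was recently announced [17]. This was shown for orderings by Guruswami, Håstad, Manokaran, Raghavendra and Charikar [13], and for trees by Chatziafratis and K. Makarychev [10]. Better guarantees are known for ordering instances of bounded degree [15] and, for certain predicates, for satisfiable or nearly satisfiable instances [11, 16].

These hardness results do not say how fast the best ratio approaches $\rho$. For MAX ACYCLIC SUBGRAPH, whose constraints involve two variables, Charikar, Makarychev and Makarychev [7] obtained the ratio $1/2+\Omega(1/\log n)$. Their logarithm counts the distance scales in an arrangement. We ask which constraints on three variables, on a line or on a tree, allow an inverse polylogarithmic improvement as well.

**Our Results.** Our algorithms are randomized and run in polynomial time. An algorithm has ratio $\alpha$ if its expected value is at least $\alpha\cdot OPT$ on every instance.

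**Theorem 1.3.** TRIPLET CONSISTENCY *has an algorithm with ratio $1/3+\Omega(1/\log^2 n)$.* FORBIDDEN TRIPLETS *has an algorithm with ratio $2/3+\Omega(1/\log^4 n)$.*

**Theorem 1.4.** *Let $\Pi$ be as in Definition 1.2.*

*(a) If at most one entry of the profile equals 2, then $\Pi$ has an algorithm with ratio $\rho+\Omega(1/\log^e n)$. Up to a permutation of the profile, the exponent is as follows.*

| Profile | $(0,2,0)$ | no entry equals 2 | $(1,2,1)$ | $(1,2,0)$ |
|---|---|---|---|---|
| $e$ | 1 | 2 | 4 | 90 |

*(b) Otherwise, assuming the sparse LPN hypothesis (Hypothesis 5.1), $\Pi$ has no algorithm with ratio $\rho+n^{-1/20}$.*

In particular, BETWEENNESS has an algorithm with ratio $1/3+\Omega(1/\log n)$. Only part (b) is conditional. We do not claim that the exponents are optimal; for the profile $(1,1,1)$, for instance, [7] already gives $e=1$.

Unlike [7], we do not approximate the advantage for every value of $OPT$. We find a positive advantage when $OPT$ is close to 1, which is what the ratio requires. Section 5.2 shows that our method for triplets needs this restriction.

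Section 2 presents two rounding procedures. One exploits a consistent direction in the optimal solution, and the other exploits the fact that some pairs are closer than others. Section 3 shows that one of them succeeds in all cases but one. That case, the profile $(1,2,0)$, needs a different algorithm and is treated in Section 4. Section 5 contains the lower bounds.

## 2 Approximation Algorithm

Throughout, $n\ge3$ and logarithms are binary. An arrangement is a bijection $\sigma:V\to\{1,\dots,n\}$. We ignore the exponentially small errors made in solving semidefinite programs and sampling Gaussian variables.

Each algorithm runs a few procedures, one of which outputs a random solution, and returns the best result. Suppose that it has expected advantage $\gamma$ whenever $OPT\ge1-\varepsilon_0$. When $OPT<1-\varepsilon_0$, the random solution has expected value $\rho\ge\rho(1+\varepsilon_0)\,OPT$. So the ratio is at least
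$$\rho+\min(\gamma,\ \rho\varepsilon_0).\tag{1}$$

### 2.1 Using Direction

Write a real function $f$ on the six orders as $f_{\rm even}+f_{\rm odd}$, where reversing the order preserves the first term and negates the second.

The even part depends only on which index is in the middle. The odd functions form a space of dimension three. This space is spanned by the signs $s_{12},s_{13},s_{23}$, where $s_{ij}=1$ if $i$ precedes $j$ and $s_{ij}=-1$ otherwise.

Take $f$ to be the indicator of $\Pi$. For an arrangement $\sigma$ with reverse $\sigma^R$, let
$$\operatorname{odd}(\sigma)=\tfrac12\big(\operatorname{val}(\sigma)-\operatorname{val}(\sigma^R)\big).$$
This is the weighted sum of $f_{\rm odd}$ over the constraints. It therefore has the form $\sum_{\sigma(u)<\sigma(v)}W(u,v)$ for an explicit skew-symmetric matrix $W$, and the main result of [7] applies to it.

**Theorem 2.1** (Charikar, Makarychev and Makarychev [7])**.** *Given an $n\times n$ skew-symmetric matrix $W$, one can find in randomized polynomial time an arrangement $\sigma$ for which $\sum_{\sigma(u)<\sigma(v)}W(u,v)$ is, in expectation, an $\Omega(1/\log n)$ fraction of its maximum.*

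The arrangement so obtained may be poor, because we have no control over its even part. We suppress that part by shuffling.

The *$m$-shuffle* of $\sigma$ sends each element independently to one of $m$ buckets, chosen uniformly. It lists the buckets one after another and orders each bucket by $\sigma$. (Random transformations of the solution to an easier problem are also the basis of [16].)

**Lemma 2.2.** *Let $f$ have mean $\bar f$, and let $\sigma$ list three elements in the order $s$. After an $m$-shuffle, the expected value of $f$ on these elements is*
$$\bar f+\frac{f_{\rm odd}(s)}{m}+\frac{f_{\rm even}(s)-\bar f}{m^2}.$$

*Proof.* Write $f_{\rm odd}=\sum_{i<j}c_{ij}s_{ij}$, and let $e_j$ be the value of $f_{\rm even}$ when $j$ is in the middle. There are three cases.

- With probability $(m-1)(m-2)/m^2$ the three buckets are distinct. The order is then uniform, and the conditional expectation is $\bar f$.
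- With probability $(m-1)/m^2$ for each pair $\{i,j\}$, only this pair shares a bucket. The third element is equally likely to precede or follow both, so the conditional expectation is $c_{ij}s_{ij}+(e_i+e_j)/2$. Over the three pairs these add up to $f_{\rm odd}(s)+3\bar f$.
- With probability $1/m^2$ all three share a bucket, and the value is $f(s)$.

Adding the contributions gives the formula. ∎

**Corollary 2.3.** *For every $\Pi$ there is an algorithm with expected advantage $\Omega(\delta^2/\log^2 n)$, where $\delta=\max_\sigma\operatorname{odd}(\sigma)$.*

*Proof.* Apply Theorem 2.1, and reverse the output if necessary so that $g=\operatorname{odd}(\sigma)\ge0$. If $g=0$, return a random arrangement.

Otherwise let $m$ be a power of two in $[2/g,4/g)$ and return the $m$-shuffle of $\sigma$. By Lemma 2.2, its expected advantage is at least $g/m-1/m^2\ge g^2/8$. Finally, $\mathbb E g^2\ge(\mathbb E g)^2=\Omega(\delta^2/\log^2n)$. ∎

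To pass from arrangements to trees we use the *caterpillar* of $\sigma$. It starts with the first element and attaches each subsequent element as a sibling of the current root. It displays $ab|c$ exactly when $c$ is the last of the three elements in $\sigma$.

### 2.2 Using Proximity

A cut $\xi\in\{\pm1\}^V$ gives a tree: build a tree with randomly permuted leaves on each nonempty side, and join the two sides at the root. Checking the possible splits of $\{a,b,c\}$ gives
$$\Pr(ab|c\text{ is displayed})=\frac13+\frac{(\xi_a\xi_b-\xi_a\xi_c)+(\xi_a\xi_b-\xi_b\xi_c)}6.\tag{2}$$
Cut objectives of this kind appear in [19, 9].

A cut also gives an arrangement: list the two sides in random order, each randomly permuted. This distribution is invariant under reversal, and
$$\Pr(y\text{ lies between }x\text{ and }z)=\frac13+\frac{(\xi_x\xi_y-\xi_x\xi_z)+(\xi_y\xi_z-\xi_x\xi_z)}{12}.\tag{3}$$

Both formulas reward a cut for correlating one pair more than another. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. For a pair $p=\{u,v\}$ of distinct elements, write $K(p)=K(u,v)$ and $\xi(p)=\xi_u\xi_v$. Let $\psi(x)=\min(x,2x)$.

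**Lemma 2.4.** *Given pairs $p_i,p_i'$ and weights $\lambda_i\ge0$, define*
$$\Psi(K)=\sum_i\lambda_i\,\psi\big(K(p_i)-K(p_i')\big).$$
*One can sample in polynomial time a cut $\xi$ such that, for every correlation matrix $K$,*
$$\mathbb E\sum_i\lambda_i\big(\xi(p_i)-\xi(p_i')\big)\ge\Psi(K)/\pi .$$

*Proof.* The function $\Psi$ is concave and piecewise linear, so a maximizer $K^*$ can be found by semidefinite programming. As in [12], let $\xi$ be the vector of signs of a centered Gaussian vector, here with covariance $(K^*+I)/2$.

Then $\mathbb E\,\xi(p)=h(K^*(p))$, where $h(x)=\frac2\pi\arcsin(x/2)$. On $[-1,1]$ we have $1/\pi\le h'\le2/\pi$. Hence $h(x)-h(y)\ge\psi(x-y)/\pi$, and the claim follows by summing. ∎

## 3 Correlation Matrices of Trees and Arrangements

We now construct the matrices needed to analyze Lemma 2.4. They depend on an optimal solution, and the algorithms never use them.

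### 3.1 Triplet Consistency

Fix a rooted binary tree $T$. As in [18], at each internal node call the child with more leaves *heavy* and the other child *light*, breaking ties arbitrarily. Let $\sigma_T$ list the leaves in depth-first order, visiting the heavy child first.

Suppose that $T$ displays $xy|z$. Call this triplet *light* if $x$ and $y$ lie under the light child of the lowest common ancestor of $x,y,z$. Otherwise $z$ lies under the light child. Therefore:

$$\text{if a displayed triplet }xy|z\text{ is not light, then }z\text{ follows }x\text{ and }y\text{ in }\sigma_T.\tag{4}$$

So the triplets that are not light have a consistent direction. The light ones can be detected by proximity.

**Lemma 3.1.** *There is a correlation matrix $K_T$ with entries in $[0,1]$ such that every displayed triplet $xy|z$ satisfies*
$$K_T(x,y)\ge K_T(x,z)=K_T(y,z).$$
*If the triplet is light, the difference is at least $1/\log n$.*

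*Proof.* Let $N(u,v)$ be the number of leaves under the lowest common ancestor of $u$ and $v$, so that $N(u,u)=1$. Set
$$K_T(u,v)=1-\frac{\log N(u,v)}{\log n}.$$
For each $r\in[0,1]$, the relation $N(u,v)\le n^r$ is an equivalence relation, so its indicator matrix is a correlation matrix. The matrix $K_T$ is the average of these over $r$.

A displayed triplet has $N(x,z)=N(y,z)\ge N(x,y)$. If it is light, then $N(x,z)\ge2N(x,y)$. ∎

*Proof of Theorem 1.3 for* TRIPLET CONSISTENCY. Let $T$ be an optimal tree, of value $1-\varepsilon$. By (1), it suffices to obtain advantage $\Omega(1/\log^2n)$ when $\varepsilon\le1/(16\log n)$. Let $\lambda$ be the weight of the input triplets that are displayed and light.

Suppose first that $\lambda\ge1/4$. Apply Lemma 2.4 to the two differences in (2), each with the weight of its triplet.

A displayed triplet contributes a nonnegative amount to $\Psi(K_T)$. A light one contributes at least $2/\log n$ per unit of weight. A triplet that is not displayed contributes at least $-4$ per unit of weight. Hence
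$$\Psi(K_T)\ge\frac{2\lambda}{\log n}-4\varepsilon\ge\frac1{4\log n}.$$
By (2), the resulting tree has expected advantage $\Omega(1/\log n)$.

Now suppose that $\lambda<1/4$. Replace each triplet $ab|c$ by the ordering constraint "$c$ is last", for which $\rho=1/3$. By (4), $\sigma_T$ has value at least $1-\lambda-\varepsilon$. No such constraint is satisfied by both an arrangement and its reverse, so
$$\operatorname{odd}(\sigma_T)\ge\tfrac12-\lambda-\varepsilon\ge\tfrac18 .$$
Corollary 2.3 gives an arrangement with expected advantage $\Omega(1/\log^2n)$, and its caterpillar has the same value. ∎

### 3.2 Ordering Problems

Let $\ell=\lceil\log n\rceil+1$, so that $\ell\le2.5\log n$. Define a random function $\chi:\mathbb R\to\{\pm1\}$ as follows. Choose $j$ uniformly from $\{0,\dots,\ell-1\}$. Divide the line into intervals of length $2^j$ with a uniformly random shift, and give each interval an independent random sign. Then
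$$\mathbb E\,\chi(x)\chi(y)=k(|x-y|),\qquad k(d)=\frac1\ell\sum_{j=0}^{\ell-1}\Big(1-\frac d{2^j}\Big)_+.\tag{5}$$
The function $k$ is nonincreasing and takes values in $[0,1]$.

Call an ordering instance *$\beta$-between* if some arrangement puts $u_2$ between $u_1$ and $u_3$ for constraints of total weight at least $1-\beta$.

**Lemma 3.2.** *Let $\Pi$ have profile $(0,2,0)$ or $(1,2,1)$, and let $\beta=1/(100\log n)$. On $\beta$-between instances one can obtain expected advantage $\Omega(1/\log n)$.*

*Proof.* Let $\sigma$ be the arrangement in the definition, and set $K(u,v)=k(|\sigma(u)-\sigma(v)|)$. By (5), this is a correlation matrix. Apply Lemma 2.4 to the two differences in (3), with $(x,y,z)=(u_1,u_2,u_3)$.

Suppose that $u_2$ is in the middle. Then both differences are nonnegative for $K$. Let $d=|\sigma(u_1)-\sigma(u_3)|$, and note that $u_2$ is within distance $d/2$ of $u_1$ or of $u_3$. The term of (5) with $2^{j-1}<d\le2^j$ shows that
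$$k(d/2)-k(d)\ge\frac1{4\ell}\ge\frac1{10\log n}.$$
Every other constraint contributes at least $-4$ per unit of weight. Therefore
$$\Psi(K)\ge\frac{1-\beta}{10\log n}-4\beta\ge\frac1{20\log n}.$$

By (3), the resulting arrangement puts $u_2$ in the middle for expected weight $1/3+\Omega(1/\log n)$. Its distribution is invariant under reversal, so only the even part of the predicate matters. For the profile $(t,2,t)$, the even part is $t/2+(1-t/2)\mathbf 1[u_2\text{ is in the middle}]$. Since $t\le1$, the lemma follows. ∎

The corresponding statement for the remaining profile is proved in Section 4.

**Lemma 3.3.** *Let $\Pi$ have profile $(1,2,0)$, and let $\beta=c/\log^{44}n$ for a sufficiently small constant $c>0$. On $\beta$-between instances one can obtain expected advantage $\Omega(1/\log^{21}n)$.*

*Proof of Theorem 1.4(a).* Let $\sigma$ be optimal, of value $1-\varepsilon$.

If no entry of the profile equals 2, then $\Pi$ never contains both an order and its reverse. So $\operatorname{odd}(\sigma)\ge1/2-\varepsilon$. Corollary 2.3 and (1), with $\varepsilon_0=1/4$, give $e=2$.

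Otherwise rename the variables so that $t_2=2$ and $1\ge t_1\ge t_3$. Take $\beta$ from Lemma 3.2 or Lemma 3.3, and assume that $\varepsilon\le\varepsilon_0=\beta/4$.

Let $\nu$ be the weight of the satisfied constraints whose middle element is not $u_2$. Reversing $\sigma$ violates all of these and preserves the constraints with $u_2$ in the middle. Hence $\operatorname{odd}(\sigma)\ge(\nu-\varepsilon)/2$.

If $\nu+\varepsilon\le\beta$, the instance is $\beta$-between and the appropriate lemma applies. For BETWEENNESS $\nu=0$, so this always happens and $e=1$.

If $\nu+\varepsilon>\beta$, then $\operatorname{odd}(\sigma)\ge\beta/4$, and Corollary 2.3 gives advantage $\Omega(\beta^2/\log^2n)$. This is $\Omega(1/\log^4n)$ for the profile $(1,2,1)$ and $\Omega(1/\log^{90}n)$ for $(1,2,0)$. The theorem now follows from (1). ∎

### 3.3 Forbidden Triplets

*Proof of Theorem 1.3 for* FORBIDDEN TRIPLETS. Let $T$ be optimal, of value $1-\varepsilon$. By (1), we may assume that $\varepsilon\le1/(6400\log^2n)$. If $T$ avoids $ab|c$, then it displays $ac|b$ or $bc|a$. Let $\lambda$ be the weight of the avoided triplets for which this displayed triplet is light.

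Suppose that $\lambda\ge1/(800\log n)$. Apply Lemma 2.4 to the negatives of the two differences in (2). By Lemma 3.1,
$$\Psi(K_T)\ge\frac{\lambda}{\log n}-4\varepsilon\ge\frac1{1600\log^2n},$$
so we obtain advantage $\Omega(1/\log^2n)$.

Otherwise replace each forbidden triplet $ab|c$ by the ordering constraint "$c$ is not last" on the triple $(a,c,b)$. This predicate has profile $(1,2,1)$ and $\rho=2/3$. By (4), $\sigma_T$ has value at least $1-\lambda-\varepsilon\ge1-1/(400\log n)$.

On such instances, the proof of Theorem 1.4(a) gives an arrangement with expected advantage $\Omega(1/\log^4n)$. We return its caterpillar. ∎

## 4 The Profile $(1,2,0)$

In this section we prove Lemma 3.3. Here $\rho=1/2$. For an arrangement, define
$$A=\sum_\tau w_\tau\big(\mathbf 1[u_2\text{ is in the middle}]-\mathbf 1[u_3\text{ is in the middle}]\big).$$
If we reverse the arrangement with probability $1/2$, its expected value becomes $1/2+A/2$. So it suffices to make $\mathbb EA$ large.

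Fix an arrangement $\sigma^*$ showing that the instance is $\beta$-between. Call a constraint *good* if $\sigma^*$ puts $u_2$ in the middle.

The argument of Lemma 3.2 fails when $u_2$ and $u_3$ are much closer to each other than to $u_1$, because separating $u_1$ from the other two earns nothing. We therefore proceed in two stages. The first stage cuts $V$ recursively at almost no loss. Either it already has an advantage, or it isolates $u_1$ in many constraints. The second stage then orders $u_2$ and $u_3$ according to the side on which $u_1$ is placed.

We say that a partition splits $\tau$ as $12|3$ if $u_1$ and $u_2$ share a part and $u_3$ lies in another. The splits $13|2$ and $23|1$ are defined in the same way.

### 4.1 Recursive Cuts

Let $\mathcal P_0=\{V\}$ and $R=\lceil6\log n\rceil$. For $r=1,\dots,R$, we obtain $\mathcal P_r$ by cutting each part $B$ of $\mathcal P_{r-1}$ that has at least two elements.

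For a correlation matrix $K$ on $B$ and a constraint $\tau$ inside $B$, write
$$d_{ij}=\frac{1-K(u_i,u_j)}2,\qquad e_\tau=(d_{12}+d_{23}-d_{13})_+.$$
The condition $e_\tau=0$ is the betweenness condition of Chor and Sudan [11].

Minimize $\sum_{\tau\subset B}w_\tau e_\tau$ subject to $\sum_{u,v\in B}K(u,v)\le1$. Then cut $B$ by the signs of a centered Gaussian vector with covariance $K$.

Splitting $B$ into its first and second halves under $\sigma^*$ gives a feasible matrix. For this matrix, $e_\tau=0$ on good constraints and $e_\tau\le2$ on the others. So in every round the optimal values add up, over all parts, to at most $2\beta$.

A pair with $(1-K(u,v))/2=d$ is separated with probability $\theta(d)=\frac2\pi\arcsin\sqrt d$. By Lemma 6.1 in the Appendix,
$$\theta'\ge2/\pi,\qquad|\theta(d)-\theta(d')|\le\sqrt{|d-d'|}.\tag{6}$$

Let $p_3,p_2,p_1$ be the expected weights of the constraints whose first split is $12|3$, $13|2$, $23|1$ respectively. Let $p=p_2+p_3$.

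**Lemma 4.1.** *We have $p_1+p\ge3/4$. Moreover, one can sample an arrangement with*
$$\mathbb EA\ge\frac{p^2}{4R}-2R\sqrt\beta .$$

*Proof.* The constraint on $K$ makes the average of $(1-K(u,v))/2$ over distinct $u,v\in B$ at least $1/2$. By (6), each round therefore separates at least a $1/\pi$ fraction of the remaining pairs in expectation. Since $n^2(1-1/\pi)^R\le1/4$, all pairs are separated in $\mathcal P_R$ with probability at least $3/4$. This proves the first claim.

Next we show that
$$\theta(d_{13})-\theta(d_{12})\ge\tfrac2\pi(d_{23}-e_\tau)-\sqrt{e_\tau}\ge\tfrac12d_{23}-2\sqrt{e_\tau}.\tag{7}$$
We have $d_{13}-d_{12}\ge d_{23}-e_\tau$. If $d_{13}\ge d_{12}$, the first inequality follows from $\theta'\ge2/\pi$. Otherwise $d_{23}\le e_\tau$ and $d_{12}-d_{13}\le e_\tau$, and it follows from the second part of (6). The last inequality in (7) uses $e_\tau\le2$.

Let $D$ be the expected sum of $w_\tau d_{23}$ over all rounds and all constraints that are unsplit at the start of the round. The left side of (7) is the probability of the split $12|3$ minus that of $13|2$. The sum of these two probabilities is $\theta(d_{23})\le\sqrt{d_{23}}$. Summing and applying the Cauchy–Schwarz inequality, we get
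$$p_3-p_2\ge D/2-2R\sqrt{2\beta},\qquad p\le\sqrt{RD}.$$

Now arrange $V$ recursively, putting the two sides of each cut in random order and permuting the final parts at random. A constraint first split as $12|3$ contributes $w_\tau/2$ to $\mathbb EA$. One first split as $13|2$ contributes $-w_\tau/2$. All others contribute 0. Thus $\mathbb EA=(p_3-p_2)/2$, and the second claim follows. ∎

### 4.2 Orienting the Close Pairs

We use the following approximation for quadratic forms.

**Theorem 4.2** (Charikar and Wirth [8])**.** *Given a quadratic form $F$ in $N$ variables with zero diagonal, one can sample in polynomial time a vector $x\in\{\pm1\}^N$ with $\mathbb EF(x)\ge\Omega(1/\log N)\cdot\max_{[-1,1]^N}F$.*

**Lemma 4.3.** *Suppose that a partition $\mathcal P$ splits weight $\mu$ as $23|1$, and weight $\eta$ as $12|3$ or $13|2$. For every integer $m\ge1$, one can sample an arrangement with*
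$$\mathbb EA\ge\frac{c_1\mu}{m\log^4n}-\frac1{m^2}-\beta-\eta,$$
*where $c_1\in(0,1)$ is an absolute constant.*

*Proof.* Form a graph with an edge $\{u_2,u_3\}$ of weight $w_\tau$ for each constraint split as $23|1$. Apply Lemma 6.2 from the Appendix to refine $\mathcal P$ into *clusters*. That lemma does not use $\sigma^*$, but it guarantees a half-integer threshold $z_C$ for each cluster $C$ with the following property. Call an edge *crossing* if it lies inside a cluster $C$ and $\sigma^*$ puts its ends on opposite sides of $z_C$. Then the crossing edges have total weight $\Omega(\mu/\log^2n)$.

*The arrangement.* Given $\xi,\zeta\in\{\pm1\}^V$, proceed as follows.

1. In each part of $\mathcal P$, list the clusters in random order. In each cluster put the elements with $\zeta=1$ first, breaking ties at random. Then apply an $m$-shuffle to the part.
2. Concatenate the parts in random order.
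3. Declare each element *inner* or *outer* by an independent fair coin. Move the outer elements with $\xi=1$ to the left end and those with $\xi=-1$ to the right end. Permute each of these two groups at random.

Fix a constraint, and abbreviate $\xi_i=\xi_{u_i}$ and $\zeta_i=\zeta_{u_i}$. Let $y_{ij}=(\zeta_i-\zeta_j)/2$ if $u_i$ and $u_j$ share a cluster, and $y_{ij}=0$ otherwise. After step 2, the sign $s_{ij}$ has expectation $y_{ij}/m$.

The table gives the expected contribution of the constraint to $A$, per unit of weight, for each set of inner elements. Each set occurs with probability $1/8$.

| Inner elements | Expected contribution |
|---|---|
| none | $(\xi_1\xi_2-\xi_1\xi_3)/4$ |
| $u_1$ | $0$ |
| $u_2$ | $(1-3\xi_1\xi_3)/4$ |
| $u_3$ | $(3\xi_1\xi_2-1)/4$ |
| $u_2,u_3$ | $\xi_1y_{23}/m$ |
| $u_1,u_2$ | $(1+\xi_3y_{21}/m)/2$ |
| $u_1,u_3$ | $-(1+\xi_2y_{31}/m)/2$ |

When all three elements are inner, the contribution depends on $\mathcal P$. If they share a part, it is at least $-1/m^2$ by Lemma 2.2, applied to an even function of mean zero. If they are split as $23|1$ or lie in three different parts, it is zero. In the remaining cases it is at least $-1$.

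Adding up, we obtain
$$\mathbb EA\ge\tfrac18\big(F(\xi,\zeta)-1/m^2-\eta\big),\tag{8}$$
where
$$F(\xi,\zeta)=\sum_\tau w_\tau\Big[\xi_1\xi_2-\xi_1\xi_3+\frac1m\Big(\xi_1y_{23}+\frac{\xi_3y_{21}-\xi_2y_{31}}2\Big)\Big].$$
This is a quadratic form in $2n$ variables with zero diagonal. The algorithm chooses $\xi$ and $\zeta$ by Theorem 4.2.

*The maximum of $F$.* We exhibit a random point of $[-1,1]^{2n}$ at which $F$ is large in expectation. Take $\chi$ and its scale $j$ from Section 3.2, and define
$$h(z)=\frac{\chi(z+2^j)-\chi(z-2^j)}2,\qquad\kappa(x)=\mathbb E\,\chi(z+x)h(z).$$
The function $\kappa$ is odd and does not depend on $z$. For $1/2\le x\le n$,
$$\kappa(x)=\frac1{2\ell}\sum_{j=0}^{\ell-1}\Big(1-\frac{|x-2^j|}{2^j}\Big)_+\ge\frac1{4\ell}\ge\frac1{10\log n},\tag{9}$$
as the term with $2^{j-1}\le x\le2^j$ shows.

Mark each part of $\mathcal P$ independently with probability $1/2$. For $v$ in a marked part, set
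$$\xi_v=\chi(\sigma^*(v)),\qquad\zeta_v=0.$$
For $v$ in a cluster $C$ of an unmarked part, set
$$\xi_v=0,\qquad\zeta_v=\operatorname{sign}(\sigma^*(v)-z_C)\,h(z_C).$$

Consider a good constraint that is not split as $12|3$ or $13|2$. The probability that the parts of $u_1$ and $u_2$ are both marked equals the corresponding probability for $u_1$ and $u_3$. Since $k$ is nonincreasing, (5) gives $\mathbb E(\xi_1\xi_2-\xi_1\xi_3)\ge0$.

Its remaining terms vanish if the three elements share a part, since then $\xi$ or $\zeta$ is zero on that part. They also vanish if the elements lie in three different parts.

For the split $23|1$, only $\xi_1y_{23}$ survives, and it vanishes unless the edge is crossing. If the edge is crossing, then $u_1$ is on the same side of $z_C$ as $u_2$, because the constraint is good. The part of $u_1$ is marked and that of $u_2$ unmarked with probability $1/4$. So (9) gives
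$$\mathbb E\,\xi_1y_{23}=\tfrac14\,\kappa\big(|\sigma^*(u_1)-z_C|\big)\ge\frac1{40\log n}.$$

The constraints not covered above have weight at most $\beta+\eta$. Each contributes at least $-3/2$ per unit of weight in expectation. Therefore
$$\max F\ge\Omega\Big(\frac\mu{m\log^3n}\Big)-2(\beta+\eta).$$
Theorem 4.2 and (8) complete the proof. ∎

*Proof of Lemma 3.3.* Let $\gamma=c_1/(14\log^5n)$, and let $m$ be a power of two in $[2/\gamma,4/\gamma)$. We produce two arrangements. The first comes from Lemma 4.1. The second comes from Lemma 4.3, applied to $\mathcal P_r$ for a uniformly random $r\in\{1,\dots,R\}$.

If $p\ge\gamma^2/32$, then the first arrangement has
$$\mathbb EA\ge\frac{\gamma^4}{4096R}-2R\sqrt\beta=\Omega(1/\log^{21}n),$$
provided that the constant $c$ in $\beta=c/\log^{44}n$ is small enough.

Otherwise $p_1\ge1/2$. For the partition $\mathcal P_r$ we then have $\mathbb E\mu\ge p_1/R\ge1/(14\log n)$ and $\mathbb E\eta\le p$. For small $c$ we also have $\beta\le\gamma^2/32$. So the second arrangement has
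$$\mathbb EA\ge\frac\gamma m-\frac1{m^2}-\frac{\gamma^2}{16}\ge\frac{\gamma^2}{16}=\Omega(1/\log^{10}n).$$
This proves the lemma. ∎

## 5 Lower Bounds

### 5.1 Predicates Implied by Non-Betweenness

We use a form of the sparse learning parity with noise (LPN) assumption. It goes back to Alekhnovich [2]; see [3] for large fields.

**Hypothesis 5.1.** *Let $q\in[N^{0.1},2N^{0.1}]$ be a prime. Consider $M=\lceil N^{1.4}\rceil$ equations*
$$\alpha_1x_{i_1}+\alpha_2x_{i_2}+\alpha_3x_{i_3}=b$$
*in $N$ variables over $\mathbb F_q$. The left sides are independent, with uniformly random distinct indices and uniformly random nonzero coefficients. No randomized polynomial time algorithm distinguishes the following two cases with probability $1-o(1)$.*

- *Random: the right sides are independent and uniform.*
- *Planted: the right sides are computed from a uniformly random assignment $x$, and then each is independently replaced by a uniform value with probability $N^{-0.1}$.*

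The reduction uses the fact that a sum of two residues modulo $q$ never lies strictly between them. This link between modular addition and NON-BETWEENNESS was used by Austrin, Manokaran and Wenner [4].

*Proof of Theorem 1.4(b).* Rename the variables so that $\Pi$ contains every order in which 3 is not in the middle.

Create an element $(i,\alpha,s)$ for every index $i$, every $\alpha\in\mathbb F_q\setminus\{0\}$ and every $s\in\mathbb F_q$. Thus $n\le4N^{1.2}$. For each equation and all $s_1,s_2\in\mathbb F_q$, add the constraint
$$u_1=(i_1,\alpha_1,s_1),\qquad u_2=(i_2,\alpha_2,s_2),\qquad u_3=(i_3,-\alpha_3,\,b+s_1+s_2).$$
All constraints have equal weight.

In the planted case, sort the elements by the residue $\alpha x_i+s\in\{0,\dots,q-1\}$. If an equation holds, the residue of $u_3$ is the sum of the residues of $u_1$ and $u_2$ modulo $q$. When both summands are nonzero, this sum is larger than both or smaller than both. So all but a $2/q$ fraction of the constraints from that equation are satisfied. With probability $1-o(1)$ at most a $2N^{-0.1}$ fraction of the equations fail, and then
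$$OPT\ge1-4N^{-0.1}.$$

In the random case, fix an arrangement. For a random equation and uniform $s_1,s_2$, the three shifts are independent and uniform. So the distribution of $(u_1,u_2,u_3)$ is invariant under permutations. The value of the arrangement is therefore an average of $M$ independent variables in $[0,1]$, each of mean $\rho$. Hoeffding's inequality and a union bound give
$$\Pr\big(OPT>\rho+N^{-0.09}\big)\le n!\,\exp(-2N^{1.22})=o(1).$$

Since $n^{-1/20}\ge0.9N^{-0.06}$, an algorithm with ratio $\rho+n^{-1/20}$ has expected value at least $\rho+2N^{-0.09}$ on typical planted instances, for large $N$. Its value then exceeds $\rho+N^{-0.09}$ with probability at least $N^{-0.09}$. Running it $N$ times distinguishes the two cases. ∎

### 5.2 The Noise Threshold for Triplets

Section 3.1 finds an advantage when $OPT\ge1-1/(16\log n)$. For the two procedures used there, this threshold is tight up to the constant.

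**Theorem 5.2.** *For $n=2^D$ with $D\ge2$, there is an instance of* TRIPLET CONSISTENCY *with $OPT\ge1-2/(D+1)$ such that:*

- *the random tree obtained from any cut as in Section 2.2 has expected value exactly $1/3$;*
- *every arrangement $\sigma$ has $\operatorname{odd}(\sigma)=0$ for the constraints "$c$ is last".*

*Proof.* Take the complete binary tree. The *level* of a pair of leaves is the depth of their lowest common ancestor, counted from 1 at the root.

For each $j=1,\dots,D-1$, spread weight $1/(D+1)$ uniformly over the triplets $ab|c$ in which $ab$ has level $j+1$ and $ac$ has level $j$. The tree displays all of these. Spread the remaining weight $2/(D+1)$ uniformly over the triplets in which $ab$ has level 1 and $ac$ has level $D$.

Within each of these classes, each of the pairs $(a,b)$, $(a,c)$ and $(b,c)$ is uniform among the ordered pairs of its level. The odd part of "$c$ is last" is $(s_{ac}+s_{bc})/4$, so it averages to zero.

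For a cut $\xi$, let $E_j$ be the mean of $\xi_u\xi_v$ over the pairs of level $j$. By (2), the advantage of the cut is proportional to
$$\sum_{j=1}^{D-1}2(E_{j+1}-E_j)+2(E_1-E_D)=0.$$
This proves the theorem. ∎

## 6 Appendix

It remains to prove the two auxiliary facts used in Section 4.

**Lemma 6.1.** *The function $\theta(d)=\frac2\pi\arcsin\sqrt d$ on $[0,1]$ satisfies (6).*

*Proof.* We have $\theta'(d)=1/\big(\pi\sqrt{d(1-d)}\big)\ge2/\pi$. This derivative is convex and symmetric about $1/2$. Its integral over an interval of length $x$ is therefore largest for the interval $[0,x]$. That integral equals $\theta(x)$, which is at most $\sqrt x$. ∎

The second fact follows from the standard decomposition of a graph into expanders [14].

**Lemma 6.2.** *Let a graph on $V$ have total edge weight $\mu$, with every edge inside a part of a partition $\mathcal P$. In polynomial time, $\mathcal P$ can be refined into clusters with the following property. For every arrangement $\sigma$, there are half-integers $z_C\in[1/2,n+1/2]$, one for each cluster $C$, such that the edges that lie in some $C$ and have their ends on opposite sides of $z_C$ weigh $\Omega(\mu/\log^2n)$ in total.*

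*Proof.* We may assume that $\mu>0$. Give each vertex a mass equal to its weighted degree plus $\mu/n$, so that the total mass is $3\mu$. The *conductance* of a cut of a part is the weight of the cut edges divided by the mass of the lighter side. Let $\varphi=1/(12\log 3n)^2$.

By Cheeger's inequality, if a part has a cut of conductance at most $\varphi$, then the spectral algorithm finds one of conductance at most $2\sqrt\varphi$. Keep splitting parts as long as it finds such a cut. In each final cluster, every cut has conductance greater than $\varphi$.

Charge the weight of each cut to the vertices on its lighter side, in proportion to their masses. Each time a vertex is charged, the mass of its part drops by at least a half. So it is charged at most $\log3n$ times, and the total weight cut is at most $2\sqrt\varphi\cdot3\mu\cdot\log3n=\mu/2$.

Now fix $\sigma$ and a cluster $C$ of internal edge weight $w_C$. The internal degrees in $C$ add up to $2w_C$, and none exceeds $w_C$. Hence some prefix of $C$ under $\sigma$ has total internal degree between $w_C/2$ and $3w_C/2$. Put $z_C$ at the end of this prefix.

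Both sides of $z_C$ have mass at least $w_C/2$, so edges of weight at least $\varphi w_C/2$ cross it. Summing over the clusters gives weight at least $\varphi\mu/4$. ∎
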